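# Gradient Descent Memorizes All Noisy Labels in $\Theta(\sqrt{\log n}\,\log\log n)$ Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained on noisy annotations often learns the true labels first and memorizes the wrong ones later. Liu, Niles-Weed, Razavian and Fernandez-Granda proved this for logistic regression on a high-dimensional Gaussian mixture, with memorization occurring in the limit of infinitely many iterations. We determine how fast memorization happens in their model. After $t$ steps of size $\eta$, the fraction of labels not yet fitted is $\exp\{-(1+o(1))(\eta t)^2/(2\kappa^2\log^2t)\}$, for an explicit constant $\kappa$. The last of the $n$ labels is memorized after $(1+o(1))\frac{\kappa}{\eta\sqrt2}\sqrt{\log n}\,\log\log n$ steps. The standard margin analysis gives a fraction $\tilde O(1/t)$ and a time $\tilde O(n)$. Our results hold for every cluster width, every noise level, and every ratio of dimension to sample size above the separability threshold.

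## 1 Introduction

Models with many parameters can fit arbitrary labels [1], but they tend to fit the shared structure of the data first [2]. Many methods for learning with noisy labels depend on the interval between these two events. It is therefore important to know how long memorization takes.

Liu et al. [3, Theorem 1] established both stages for a linear classifier trained on $n$ samples from a mixture of two Gaussians in $\mathbb R^p$. They assume a small cluster width $\sigma$ and $p/n\in(1-\Delta/2,1)$, where $\Delta$ is the noise level. Their memorization statement concerns $t\to\infty$ and gives no rate. The usual way to obtain a rate is to wait until the average loss is below $(\log 2)/n$, which takes $\tilde O(n)$ steps. We show that the true time is exponentially shorter, and we find its leading constant. Our contributions, presented in Section 3, are as follows.

- We obtain the asymptotic memorization curve and the time of complete memorization, with matching upper and lower bounds.
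- We find the limiting size of the gradient coefficients on clean and on wrong labels along any diverging sequence of times.
- We prove these results for all $\sigma>0$ and for all limiting ratios $p/n$ above a threshold $\gamma_*<1/2$. Below that threshold memorization is impossible.

The statements of [3] about the early stage are unchanged, and apply alongside ours.

## 2 Related Work

*Early learning* has been analyzed for neural networks in [4, 5]. For Gaussian mixtures with flipped labels, Buna et al. [6] prove minimax bounds on the test error of early-stopped gradient descent. Boncoraglio and Zdeborová [7] compute memorization curves for kernel gradient flow with the square loss, whose dynamics have a closed form. They send $n\to\infty$ at fixed time, which does not reveal when the last label is fitted.

*Implicit bias* results show that logistic gradient descent on separable data converges in direction to the maximum-margin classifier [8], and that its normalized gradient coefficients become dual optimal [9]. The closest work on the speed of fitting is by Shamir [10]. He bounds the fraction of poorly fitted examples by roughly $1/t$, and shows that this is essentially tight for worst-case data.

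*Separability thresholds* and the asymptotics of the maximum-margin classifier are known for several Gaussian models [11–14]. Our Lemmas 7 and 8 adapt those methods to noisy labels, and we claim no novelty for them.

*Dynamical mean-field theory* describes each margin by a scalar equation with memory [15–17]. Han [18] proves entrywise results for up to polylogarithmically many iterations. Lemma 5 below is an equation of this kind, obtained by the leave-one-out method [19, 20]. The new steps are to identify its memory kernel at large times, uniformly in $n$, and to solve it for the rare examples that are fitted last. We know of no earlier result giving even the order of the memorization time in this model.

## 3 The speed of memorization in high-dimensional classification

We use the model of [3]. Each example has a true label $\varepsilon_i^*\in\{\pm1\}$ and an input $x_i\sim\mathcal N(\varepsilon_i^*v,\sigma^2I_p)$, where $\|v\|=1$. With probability $\Delta$ the label is replaced by a uniform random sign. The observed label $\varepsilon_i$ is thus wrong with probability $\Delta/2$. The examples are independent. The classifier is trained by

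$$\theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t),\qquad \mathcal L(\theta)=\frac1n\sum_{i=1}^n\log\big(1+e^{-\varepsilon_i\theta^\top x_i}\big).$$

Example $i$ is *fitted* at time $t$ if its margin $m_i(t)=\varepsilon_i\theta_t^\top x_i$ is positive. Its coefficient in the gradient has magnitude $g_i(t)=1/(1+e^{m_i(t)})$.

**Theorem 1 (Informal).** *Fix $\sigma>0$ and $\Delta\in(0,1)$. Let $p/n\to\gamma$ and $0<\eta<4/(1+\sigma+\sigma\sqrt\gamma)^2$. There is a threshold $\gamma_*<1/2$ below which no linear classifier fits all labels. For $\gamma>\gamma_*$ there is an explicit $\kappa=\kappa(\sigma,\Delta,\gamma)$ such that, with probability $1-o(1)$:*

- ***Gradients vanish at an exact rate.*** *As $t\to\infty$, the average of $\eta t\,g_i(t)$ converges to an explicit constant on the clean labels and to a strictly larger one on the wrong labels.*
- ***Unfitted labels have an almost Gaussian decay.*** *For large $t$ before memorization is complete, the fraction of unfitted labels is*
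$$\exp\Big\{-(1+o(1))\,\frac{(\eta t)^2}{2\kappa^2\log^2t}\Big\}.$$
- ***Memorization ends at a sharp time.*** *The first iteration from which all labels remain fitted is*
$$(1+o(1))\,\frac{\kappa}{\eta\sqrt2}\sqrt{\log n}\,\log\log n .$$

*The last two statements also hold for the clean labels and the wrong labels separately.*

The formal version is Theorem 2 in the appendix. Its assumptions cover the parameter range of [3], where $\eta<1$, $\sigma$ is small and $1/2<\gamma\le1$.

The proof compares two influences on a margin. The first comes from the classifier trained without example $i$. That classifier has norm of order $\log t$, so it gives the example a Gaussian margin with standard deviation of order $\log t$. The second is the example's own gradient. While the example is misclassified, this raises its margin by an amount of order $t$. An example therefore remains unfitted only if its Gaussian term is of order $t/\log t$ standard deviations below zero. Among $n$ examples the largest deviation is about $\sqrt{2\log n}$, which gives the time scale.

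The constant $\kappa$ reflects the reaction of the other examples, which undo part of each step. We show that $\eta t\,\nabla^2\mathcal L(\theta_t)$ stabilizes as $t$ grows. The reaction is then described by a renewal equation in logarithmic time.

## 4 Discussion and Future Work

Memorization in this model is complete long before the average loss can certify it. The examples fitted last are those whose inputs are most unfavorable. They include clean as well as mislabeled examples, with the same leading exponent. Being fitted very late therefore does not imply that a label is wrong.

Our results are asymptotic, and the presence of $\log\log n$ suggests that convergence is slow. They do not cover the critical ratio $\gamma=\gamma_*$ or larger step sizes. Extensions to several classes and to nonlinear models remain open.

## A Theoretical analysis of the memorization stage

Section A.1 defines the constants and states the formal theorem. Section A.2 treats the gradient coefficients. Section A.3 determines when a given label is fitted, and Section A.4 counts the unfitted labels. The lemmas collected in Section A.5 do not depend on Sections A.2–A.4.

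### A.1 Notation and setup

**The constants.** Let $\omega\in\{\pm1\}$ satisfy $\mathbb P(\omega=-1)=\Delta/2$. Let $G,G'$ be standard normal, with $\omega,G,G'$ independent, and put $\xi=\omega+\sigma G'$. Write $x_\pm=\max(\pm x,0)$. The threshold is

$$\gamma_*=\inf_{u\in\mathbb R}\mathbb E(u\xi+G)_-^2 .$$

At $u=0$ the expectation equals $1/2$, and its derivative is negative because $\mathbb E\xi=1-\Delta>0$. Hence $\gamma_*<1/2$.

For $\gamma>\gamma_*$, let $(\mu,\tau)$ be the point of smallest Euclidean norm satisfying the convex constraint

$$\|(1-\mu\xi-\sigma\tau G)_+\|_{L^2}\le\sigma\sqrt\gamma\,\tau. \tag{1}$$

Feasibility is checked in Lemma 8. Set

$$r=\sqrt{\mu^2+\tau^2},\qquad V=(1-\mu\xi-\sigma\tau G)_+,\qquad \mathsf a=r^2V/\mathbb EV,\qquad \rho=\sigma^2\gamma .$$

We use the Marchenko–Pastur theorem in the following form [21]. Let $Z\in\mathbb R^{n\times p}$ be standard Gaussian, and let $\alpha\in\mathbb R_+^n$ be deterministic with empirical law converging weakly to that of $\mathsf a$. Then the spectral distribution of $\sigma^2Z^\top\mathrm{diag}(\alpha)Z/n$ converges weakly in probability to a law $\nu$. For $x>0$, its transform $S(x)=\int(x+\lambda)^{-1}\nu(d\lambda)$ is the unique positive solution of

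$$\frac1S=x+\mathbb E\frac{\sigma^2\mathsf a}{1+\rho\,\mathsf aS}.$$

Define

$$q=1-S(1)\in(0,1),\qquad k(x)=\int\lambda x^\lambda\,\nu(d\lambda),\qquad \phi(u)=e^{-u}k(e^{-u}).$$

By Lemma 9, $\nu$ has finite mean, so $k$ is continuous on $[0,1]$. Also $\int_0^1k=\int_0^\infty\phi=q$.

Let $Y$ be a sum of $N$ independent variables with density $\phi/q$ on $(0,\infty)$, where $N$ is independent of them and $\mathbb P(N=j)=(1-q)q^j$ for $j\ge0$. Its tail $F(y)=\mathbb P(Y>y)$ satisfies

$$F(y)=1\quad(y<0),\qquad F(y)=\int_0^\infty\phi(u)F(y-u)\,du\quad(y\ge0). \tag{2}$$

Since $q<1$, equation (2) has only one bounded solution on any half-line $(-\infty,y_0]$. On $[0,\infty)$, $F$ is continuous and decreases strictly from $q$ to $0$. Put $\Lambda=1$ if $q\le1/2$, and otherwise define $\Lambda>1$ by $F(\log\Lambda)=1/2$. The equation for $S$ gives $q<1/\gamma$, so $\Lambda=1$ whenever $\gamma\ge2$. Finally, let

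$$\kappa=\frac{r\Lambda}{\sigma\gamma(1-q)},\qquad \mathcal I(t)=\frac{(\eta t)^2}{2\kappa^2\log^2t},\qquad T_n=\frac{\kappa}{\eta\sqrt2}\sqrt{\log n}\,\log\log n .$$

For fixed $x>0$ we have $\mathcal I(xT_n)=(x^2+o(1))\log n$.

**The formal statement.** Let $\mathcal C$ and $\mathcal W$ index the clean and the wrong labels. For $\mathcal G\in\{\mathcal C,\mathcal W\}$ define

$$U_{\mathcal G}(t)=\frac{|\{i\in\mathcal G:m_i(t)\le0\}|}{|\mathcal G|},\qquad T_{\mathcal G}=\min\{t:U_{\mathcal G}(s)=0\text{ for all }s\ge t\}.$$

**Theorem 2.** *Fix $\sigma>0$, $\Delta\in(0,1)$, $\gamma\in(0,\infty)$ and $0<\eta<4/(1+\sigma+\sigma\sqrt\gamma)^2$. Let $n\to\infty$ with $p/n\to\gamma$. Let $\theta_0$ be independent of the data, with norm bounded by a constant.*

*If $\gamma<\gamma_*$, there is $c>0$ such that, with probability $1-o(1)$, every $\theta\in\mathbb R^p$ leaves at least $cn$ labels unfitted.*

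*If $\gamma>\gamma_*$, the following limits hold in probability, for each $\mathcal G\in\{\mathcal C,\mathcal W\}$ and every deterministic integer sequence $t_n\to\infty$.*

*(a) The gradient coefficients satisfy*

$$\frac{\eta t_n}{|\mathcal C|}\sum_{i\in\mathcal C}g_i(t_n)\to\mathbb E[\mathsf a\mid\omega=1],\qquad\frac{\eta t_n}{|\mathcal W|}\sum_{i\in\mathcal W}g_i(t_n)\to\mathbb E[\mathsf a\mid\omega=-1],$$

*and the second limit is strictly larger than the first.*

*(b) For every $\delta\in(0,1)$, we have $\log U_{\mathcal G}(t)/\mathcal I(t)\to-1$ uniformly over $t_n\le t\le(1-\delta)T_n$.*

*(c) $T_{\mathcal G}/T_n\to1$.*

The case $\gamma<\gamma_*$ is part of Lemma 7. Until Section A.5 we assume $\gamma>\gamma_*$. By conditioning, we take $\theta_0$ to be deterministic.

**Notation.** Put $a_i=\varepsilon_ix_i=\omega_iv+\sigma z_i$. Here $\omega_i=\varepsilon_i\varepsilon_i^*$ are independent copies of $\omega$, and the $z_i$ are standard Gaussian vectors independent of them. Let $A$ and $Z$ have rows $a_i^\top$ and $z_i^\top$, and let $\rho_i=\|a_i\|^2/n$.

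On $\mathbb R^n$ we use $\langle u,u'\rangle=u^\top u'/n$ and $\|u\|_n=\|u\|/\sqrt n$. Scalar functions act on vectors entrywise. For $p\times p$ matrices, $\|M\|$ is the operator norm and $|M|=\|M\|_F/\sqrt p$. We write $H(\alpha)=A^\top\mathrm{diag}(\alpha)A/n$, and $W_1,W_2$ for Wasserstein distances.

Let $\ell(m)=\log(1+e^{-m})$ and $g=-\ell'$. Then $\ell=-\log(1-g)$, $\ell''=g(1-g)\le1/4$ and $|\ell'''|\le\ell''$. Write

$$L_t=\mathcal L(\theta_t),\qquad \mathbf g_t=(g_i(t))_{i\le n},\qquad w_t=-\nabla\mathcal L(\theta_t)=A^\top\mathbf g_t/n .$$

A superscript $(\mathcal J)$ refers to gradient descent from $\theta_0$ with the examples in $\mathcal J$ removed. The factor $1/n$ is retained, and the removed coefficients are set to zero. In particular, $\theta_t^{(i)}$ is independent of $a_i$. We put

$$H_t^{(i)}=\nabla^2\mathcal L^{(i)}(\theta_t^{(i)}),\qquad \Pi^{(i)}_{t,s}=(I-\eta H^{(i)}_{t-1})\cdots(I-\eta H^{(i)}_{s+1}),\qquad M^{(i)}_{t,s}=H_t^{(i)}\Pi^{(i)}_{t,s},$$

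with $\Pi_{t,t-1}^{(i)}=I$. With the convention $0/0=0$, let

$$\Gamma_i=1+\sup_{t\ge0}\,(t+1)^{-1/20}\max\Big\{\frac{|a_i^\top\theta_t^{(i)}|}{\|\theta_t^{(i)}\|},\frac{|a_i^\top w_t^{(i)}|}{\|w_t^{(i)}\|}\Big\}.$$

Fix a partition of $[n]$ into blocks with sizes between $n/\log^2n$ and $3n/\log^2n$.

The dual of the maximum-margin problem is to minimize

$$\Psi(\alpha)=\tfrac12\|A^\top\alpha/n\|^2-\langle\mathbf 1,\alpha\rangle\quad\text{over }\alpha\ge0 .$$

A minimizer exists with high probability by Lemma 7. Let $\alpha^*$ be the one of least norm, and put $\theta^*=A^\top\alpha^*/n$ and $r_n=\|\theta^*\|$. The optimality conditions give

$$A\theta^*\ge\mathbf 1,\qquad\langle\mathbf 1,\alpha^*\rangle=r_n^2,\qquad\Psi(\alpha^*)=-r_n^2/2. \tag{3}$$

**The good event.** Fix $\epsilon_0>0$ and let $B=2/\sqrt\eta$, so that $B>1+\sigma+\sigma\sqrt\gamma$. Positive constants $b,c,C$ may depend on $\epsilon_0$ and on the fixed parameters, but not on $n,t,i$. We work on events $\mathcal E_n$ of probability at least $1-\epsilon_0-o(1)$ with the following properties. Limits are taken along arbitrary sequences of outcomes in $\mathcal E_n$.

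- **(E1)** $\|A\|\le B\sqrt n$, and $\|A^\top\alpha\|/n\ge b\|\alpha\|_n$ for all $\alpha\ge0$. Moreover $\max_i|\rho_i-\rho|\to0$, $|\mathcal W|/n\to\Delta/2$, and $\max_i\frac1n\sum_{j\ne i}(a_i^\top a_j/\sqrt n)^{16}\le C$.
- **(E2)** $r_n\to r$, and the spectral distribution of $H(\alpha^*)$ tends to $\nu$ in $W_1$. Whenever $\alpha\ge0$ and $\Psi(\alpha)\le-r^2/2+o(1)$, the empirical law of the pairs $(\omega_j,\alpha_j)$ tends to that of $(\omega,\mathsf a)$ in $W_2$.
- **(E3)** $\frac1n\sum_ie^{c\Gamma_i^2}\le C$. In particular, $\max_i\Gamma_i\le C\sqrt{\log n}$.
- **(E4)** For all $j\ne i$ and $s<t\le\log^3n$,
$$|a_i^\top M^{(i)}_{t,s}a_i-\sigma^2\operatorname{tr}M^{(i)}_{t,s}|\le C\sqrt{n\log n},\qquad|a_i^\top u|\le C\sqrt{\log n}\,\|u\|.$$
Here $u$ is any of $a_j$, $M^{(i)}_{t,s}a_j$ and $\theta_t^{(i)}-\theta_t^{(\mathcal J)}$, where $\mathcal J$ is the block containing $i$.

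We check that such events exist. For a unit vector $u$ independent of $a_i$, the variable $|a_i^\top u|$ is stochastically dominated by $1+\sigma|G|$. The last bound in (E1) follows by conditioning on $a_i$: a fourth-moment bound for the centered average gives failure probability $O(n^{-2})$ for each $i$. The rest of (E1) follows from Lemma 7 and standard concentration. Property (E2) follows from Lemmas 8 and 9 by letting their tolerances decrease slowly with $n$. A union bound over $t$ gives $\mathbb P(\Gamma_i>x)\le Ce^{-cx^2}$, so Markov's inequality yields (E3) with probability $1-\epsilon_0$.

Finally, (E4) involves polynomially many vectors and matrices, each independent of the relevant $a_i$. It follows from Gaussian tail bounds and the Hanson–Wright inequality, since $\|M^{(i)}_{t,s}\|\le1/\eta$ under (E1). Indeed, under (E1) every Hessian $H$ of a full or reduced loss satisfies $0\preceq\eta H\preceq I$. We also have $|H(\alpha)|\le C\|\alpha\|_n$ for every $\alpha\in\mathbb R^n$.

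Sections A.2 and A.3 are deterministic arguments on $\mathcal E_n$, for large $n$. Since $\epsilon_0$ is arbitrary, it suffices to prove Theorem 2 on these events.

### A.2 Vanishing gradients

We begin with a rough bound that holds for each example at all times.

**Lemma 3.** *For all $i$ and all $t\ge2$,*

$$|m_i(t)|\le C\Gamma_it^{0.55},\qquad g_i(t)+|a_i^\top w_t|\le C\Gamma_it^{-1/4}.$$

*Proof.* Let $d_t=\theta_t-\theta_t^{(i)}$. Let $\tilde H_t$ be the average Hessian of $\mathcal L^{(i)}$ on the segment joining these two iterates. Then

$$d_{t+1}-d_t=-\eta\tilde H_td_t+\frac\eta ng_i(t)a_i .$$

The squared norm of this increment is at most $2\eta\,d_t^\top\tilde H_td_t+C/n$. Therefore

$$\|d_{t+1}\|^2\le\|d_t\|^2+\frac{2\eta}ng_i(t)\,a_i^\top d_t+\frac Cn .$$

Since $mg(m)\le1$, Lemma 10 gives $g_i(t)a_i^\top d_t\le1+|a_i^\top\theta_t^{(i)}|\le C\Gamma_i(t+1)^{0.1}$. Summing yields $n\|d_t\|^2\le C\Gamma_it^{1.1}$. The first claim follows from $m_i(t)=a_i^\top\theta_t^{(i)}+a_i^\top d_t$.

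Next write $a_i^\top w_t=\rho_ig_i(t)+e_t$, where

$$e_t=a_i^\top w_t^{(i)}+\frac1n\sum_{j\ne i}a_i^\top a_j\big(g_j(t)-g_j^{(i)}(t)\big).$$

Let $\hat g_j=\max\{g_j(t),g_j^{(i)}(t)\}\le1$. Because $|g'|\le g$, we have $|g_j(t)-g_j^{(i)}(t)|\le\hat g_j|a_j^\top d_t|$. Apply Hölder's inequality with exponents $16$, $16/7$ and $2$, and use (E1) and Lemma 10:

$$|e_t|\le C\Gamma_it^{-0.9}+C\|\hat g\|_n^{7/8}\sqrt n\,\|d_t\|\le C\Gamma_it^{-0.9}+C\Gamma_i\Big(\frac{\log t}t\Big)^{7/8}t^{0.55}\le C\Gamma_it^{-1/4}.$$

It remains to bound $g_i(t)$, and we may assume $t\ge4$. Let $\epsilon=C_0\Gamma_it^{-1/4}$ with $C_0$ large. For $t/2\le s\le t$,

$$m_i(s+1)\ge m_i(s)+\eta\rho_ig(m_i(s))-\eta\epsilon .$$

The right side is nondecreasing in $m_i(s)$, because $\eta\rho_i\le4$. If $2\epsilon\ge\rho_i$, then $g_i(t)\le2\epsilon/\rho_i$ trivially. Otherwise define $m^*$ by $\rho_ig(m^*)=2\epsilon$. Within this time window, a margin that reaches $m^*$ stays at or above $m^*$. A margin below $m^*$ gains at least $\eta\epsilon$ per step. If it stayed below throughout, it would gain at least $\eta C_0\Gamma_it^{3/4}/3$, which contradicts the first claim for large $C_0$. Hence $g_i(t)\le2\epsilon/\rho_i$ in this case too. ∎

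We now show that the coefficients approach the dual solution as soon as $t$ is large, however large $n$ is. For the exponential loss, the ratio $\|w_t\|/L_t$ is known to be monotone [9]. Lemma 3 provides an approximate version of this property for the logistic loss.

**Proposition 4.** *If $n,t\to\infty$ in any manner, then*

$$\eta t\|w_t\|\to r,\qquad\frac{\|\theta_t\|}{\log t}\to r,\qquad\|\eta t\,\mathbf g_t-\alpha^*\|_n\to0,\qquad t\|\mathbf g_t^2\|_n\to0 .$$

*Proof.* Let $t$ exceed a large constant. We write $\epsilon_t$ for $Ct^{-1/8}$, where $C$ may change between occurrences.

*Step 1: approximate monotonicity.* Put $\zeta=Aw_t$, $\bar g=\langle\mathbf 1,\mathbf g_t\rangle$ and $Q=\langle\mathbf g_t,\zeta^2\rangle$. By (3) and Cauchy–Schwarz,

$$r_n\|w_t\|\ge w_t^\top\theta^*\ge\bar g,\qquad\|w_t\|^4=\langle\mathbf g_t,\zeta\rangle^2\le\bar gQ. \tag{4}$$

Lemma 10 gives $\|A\theta_t\|_n\le C\log t$, so at least half of the margins are at most $C\log t$. Thus $\bar g\ge t^{-C}$. By (4), $\|w_t\|$ and $Q$ are also at least $t^{-C}$.

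Call $j$ exceptional if $\Gamma_j>t^{1/8}$. By (E3), the sum of $\Gamma_j^2/n$ over exceptional indices is at most $Ce^{-ct^{1/4}}$. By Lemma 3, their contribution to each average below is therefore smaller than every power of $1/t$. It can be absorbed into a relative error $\epsilon_t$. For all other indices, $g_j(t)+|\zeta_j|\le\epsilon_t$. It follows that

$$\bar g\le L_t\le(1+\epsilon_t)\bar g,\qquad\|(A\theta_t)_-\|_n\le C,\qquad\|\mathbf g_t^2\|_n\le\epsilon_t\|\mathbf g_t\|_n. \tag{5}$$

The last inequality and Lemma 10 prove the fourth limit.

We have $w_{t+1}=(I-\eta H(D))w_t$, where $D_j=\int_0^1\ell''(m_j(t)+u\eta\zeta_j)\,du$. For nonexceptional $j$, $|D_j/g_j(t)-1|\le\epsilon_t$. Hence

$$|w_t^\top H(D)w_t-Q|\le\epsilon_tQ,\qquad\|H(D)w_t\|^2\le B^2\langle D^2,\zeta^2\rangle\le\epsilon_tQ,\qquad Q\le\epsilon_t\|w_t\|^2 .$$

Let $y_t=\eta\|w_t\|^2/L_t$. By (4) and (5), $y_t\le\eta Q/\|w_t\|^2\le\epsilon_t$. Convexity gives $\eta w_t^\top w_{t+1}\le L_t-L_{t+1}\le\eta\|w_t\|^2$. Together with the expansion of $\|w_{t+1}\|^2$, this yields

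$$\frac{\|w_{t+1}\|}{\|w_t\|}\le1-(1-\epsilon_t)y_t,\qquad1-y_t\le\frac{L_{t+1}}{L_t}\le1-(1-\epsilon_t)y_t. \tag{6}$$

So $R_t=\|w_t\|/L_t$ satisfies $\log(R_{t+1}/R_t)\le\epsilon_ty_t$. Moreover, $\sum_{u\le t<2u}y_t\le2\log(L_u/L_{2u})\le C\log u$. Summing over dyadic intervals gives

$$R_t\le(1+Cs^{-1/9})R_s\qquad\text{for }t\ge s\ge C. \tag{7}$$

*Step 2: the limit of $R_t$.* By (4) and (5), $r_nR_t\ge1-\epsilon_t$. For the other direction, let $\bar\alpha=\alpha^*/r_n^2$. Then $\langle\mathbf 1,\bar\alpha\rangle=1$ and $\|\bar\alpha\|_n\le C$. Use $\ell(m)\ge\frac12e^{-m_+}$ and Jensen's inequality with weights $\bar\alpha_j/n$:

$$\log\frac1{L_t}\le\log2+\langle\bar\alpha,(A\theta_t)_+\rangle+\langle\bar\alpha,\log\bar\alpha\rangle\le\frac{\|\theta_t\|}{r_n}+C. \tag{8}$$

The last step uses $\langle\bar\alpha,A\theta_t\rangle=\theta_t^\top\theta^*/r_n^2$, the second bound in (5), and $x\log x\le x^2$.

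Fix $\delta\in(0,1)$ and suppose that $r_nR_t\ge1+3\delta$. By (7), there is a constant $s_\delta$ such that $r_nR_s\ge1+2\delta$ for $s_\delta\le s\le t$. Since $y_s=R_s\|\theta_{s+1}-\theta_s\|$, after enlarging $s_\delta$ we obtain from (6)

$$\log(L_s/L_{s+1})\ge(1+\delta)\|\theta_{s+1}-\theta_s\|/r_n .$$

Summing and applying (8) gives $\log(1/L_t)\ge(1+\delta)\log(1/L_t)-C_\delta$. But $L_t\le C\log^2t/t$, so $t$ is bounded by a constant depending on $\delta$. Thus $r_nR_t\to1$ as $t\to\infty$, uniformly in $n$.

*Step 3: conclusion.* By (6), $1/L_{t+1}-1/L_t=(1+o(1))\eta R_t^2$. Summing gives $\eta tL_t\to r^2$. Hence $\eta t\bar g\to r^2$ and $\eta t\|w_t\|\to r$. Summing the step lengths gives $\|\theta_t\|\le(r+o(1))\log t$, and (8) gives the matching lower bound.

These limits imply $\Psi(\eta t\mathbf g_t)\to-r^2/2$. By convexity, (E2) applies to $\eta t\mathbf g_t$, to $\alpha^*$, and to their midpoint. All three have $\|\cdot\|_n$-norm tending to $\|\mathsf a\|_{L^2}$. The parallelogram identity gives $\|\eta t\mathbf g_t-\alpha^*\|_n\to0$. ∎

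*Proof of Theorem 2(a).* The two limits follow from Proposition 4 and (E2). The strict inequality follows from the definition of $V$, because $\mu>0$ by Lemma 8. ∎

### A.3 Memorization of a single label

Proposition 4 allows us to compute how the other examples react to example $i$.

**Lemma 5.** *If $t\to\infty$ with $t\le\log^3n$, then uniformly in $i$,*

$$\frac{m_i(t+1)-m_i(t)}\eta=a_i^\top w_t^{(i)}+\rho\,g_i(t)-\frac\rho t\sum_{s<t}k(s/t)\,g_i(s)+o(1).$$

*Proof.* Let $d_s=\theta_s-\theta_s^{(i)}$. By Lemma 10, $\|d_s\|\le Cs/\sqrt n$. Taylor's theorem gives

$$w_s-w_s^{(i)}=-H_s^{(i)}d_s+f_s,\qquad f_s=\frac1n\Big(g_i(s)a_i+\sum_{j\ne i}\chi_j(s)a_j\Big),$$

where $\sum_j|\chi_j(s)|\le\|Ad_s\|^2\le Cs^2$. Therefore $d_t=\eta\sum_{s<t}\Pi^{(i)}_{t,s}f_s$, and

$$a_i^\top(w_t-w_t^{(i)})=a_i^\top f_t-\eta\sum_{s<t}a_i^\top M^{(i)}_{t,s}f_s .$$

By (E4), the right side equals

$$\rho_ig_i(t)-\frac{\sigma^2p}{n}\cdot\frac1t\sum_{s<t}\frac{\operatorname{tr}(\eta tM^{(i)}_{t,s})}p\,g_i(s)+O\big(t^3\sqrt{\log n/n}\big).$$

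It remains to identify the traces. Fix $x_0\in(0,1)$ and let $H_\circ=H(\min\{\alpha^*,t^{1/4}\})$. Then $\|H_\circ\|\le B^2t^{1/4}$. The $W_2$ convergence in (E2) gives $|H_\circ-H(\alpha^*)|\to0$. By the Hoffman–Wielandt inequality, the spectral distribution of $H_\circ$ tends to $\nu$ in $W_1$.

For $x_0t\le u\le t$, the diagonal weights in $H_u^{(i)}$ differ from $\mathbf g_u-\mathbf g_u^2$ by at most $Cu/\sqrt n$ in $\|\cdot\|_n$. Proposition 4 thus gives, uniformly in $u$ and $i$,

$$|\eta uH_u^{(i)}-H_\circ|=o(1),\qquad|I-\eta H_u^{(i)}-e^{-H_\circ/u}|\le o(1/u)+Ct^{1/2}/u^2=o(1/t).$$

Both $I-\eta H_u^{(i)}$ and $e^{-H_\circ/u}$ are contractions. For $x_0t\le s<t$, telescoping the product therefore yields

$$|\Pi^{(i)}_{t,s}-e^{-yH_\circ}|=o(1),\qquad y=\sum_{s<u<t}\frac1u=\log\frac ts+o(1).$$

We have $|H_\circ|\le C$, and $\lambda\mapsto\lambda e^{-y\lambda}$ is $1$-Lipschitz on $[0,\infty)$. Consequently

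$$\frac1p\operatorname{tr}(\eta tM^{(i)}_{t,s})=\frac1p\operatorname{tr}(H_\circ e^{-yH_\circ})+o(1)=k(s/t)+o(1).$$

For $s<x_0t$, the normalized trace is bounded in absolute value by $|\eta tH_t^{(i)}|\le C$. These terms contribute $O(x_0)$, and $x_0$ is arbitrary. ∎

Call example $i$ *regular at time $t$* if $|a_i^\top w_s^{(i)}|\le\|w_s^{(i)}\|\,t/\sqrt{\log t}$ for all $s\le t$. Define

$$\beta_i(t)=-\frac{a_i^\top\theta_t^{(i)}}{\eta\rho t},\qquad\beta_*=\frac{1-q}\Lambda .$$

**Proposition 6.** *For every $\epsilon>0$ there is $t_\epsilon$ with the following property. If $t_\epsilon\le t\le\log^3n$ and $i$ is regular at time $t$, then*

$$\beta_i(t)\ge\beta_*+\epsilon\ \Longrightarrow\ m_i(t)<0,\qquad\beta_i(t)\le\beta_*-\epsilon\ \Longrightarrow\ m_i(t)>0 .$$

*Proof.* Suppose there is a sequence of counterexamples with $t\to\infty$. Pass to a subsequence along which $\beta_i(t)\to\beta\in[-\infty,\infty]$, where $\beta\ne\beta_*$. Lemma 10 gives

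$$|m_i(s)-a_i^\top\theta_s^{(i)}|\le\eta B^2s. \tag{9}$$

This rules out $\beta=\pm\infty$, so $\beta$ is finite.

*Step 1: a scaling limit.* Fix $x_0\in(0,1)$. For $x_0t\le s\le t$, Proposition 4 and Lemma 10 give $\|w_s^{(i)}\|\le\|w_s\|+Cs/\sqrt n\le C/s$. By regularity, $a_i^\top w_s^{(i)}=o(1)$ uniformly in this range. Hence $a_i^\top\theta_s^{(i)}=a_i^\top\theta_t^{(i)}+o(t)$ there.

For $x\in(0,1]$ let $X_n(x)=m_i(\lfloor xt\rfloor)/(\eta\rho t)$ and $f_n(x)=g_i(\lfloor xt\rfloor)$. By (9), $\limsup|X_n(x)+\beta|\le Cx$. Along a further subsequence, $f_n$ converges weak-$*$ in $L^\infty$ to a function $f$ with $0\le f\le1$. Set

$$J(x)=\frac1x\int_0^xk(y/x)f(y)\,dy=\int_0^\infty\phi(u)f(xe^{-u})\,du\in[0,q].$$

The kernel $y\mapsto x^{-1}k(y/x)\mathbf 1_{y<x}$ depends continuously on $x\in[x_0,1]$ in $L^1$. Thus $J$ is continuous, and the corresponding integrals of $f_n$ converge to $J$ uniformly on $[x_0,1]$. Lemma 5 becomes

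$$m_i(s+1)-m_i(s)=\eta\rho\,\{g(m_i(s))-J(s/t)+o(1)\}, \tag{10}$$

uniformly for $x_0t\le s\le t$. Summing (10) and letting $x_0\to0$ shows that $X_n$ converges locally uniformly on $(0,1]$ to

$$X(x)=-\beta+\int_0^x(f-J).$$

Where $X\neq0$, the margins diverge. Hence $f=1$ almost everywhere on $\{X<0\}$, and $f=0$ almost everywhere on $\{X>0\}$. On $\{X=0\}$ we have $X'=0$, and so $f=J$, almost everywhere. In particular, $X'\ge1-q$ on $\{X<0\}$ and $X'\le0$ on $\{X>0\}$, almost everywhere. Once $X$ reaches zero, it therefore stays there.

*Step 2: solving the limit.* If $\beta\le0$, then $X\ge0$. Thus $f\le J\le q\|f\|_\infty$ almost everywhere, which forces $f=J=0$.

If $\beta>0$, put $x_1=\beta/(1-q)$. For $x<x_1$ we have $f=1$, $J=q$ and $X(x)=-\beta+(1-q)x$. If $x_1>1$, then $\beta>\beta_*$ and $X(1)<0$, so the claimed sign holds. If $x_1\le1$, then $X=0$ and $f=J$ on $[x_1,1]$. Uniqueness in (2) gives $J(x)=F(\log(x/x_1))$ on that interval.

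For $\beta>0$, the condition $\beta<\beta_*$ is equivalent to $1/x_1>\Lambda$. By the definition of $\Lambda$, the remaining cases are therefore as follows:

- If $\beta<\beta_*$, then $J(1)<1/2$, and $X\ge0$ near $1$.
- If $\beta>\beta_*$, then $J(1)>1/2$, and $X\le0$ near $1$.

*Step 3: the sign of the margin.* In the first case, (10) gives a $\delta>0$ such that $X\ge0$ on $[1-\delta,1]$ and

$$m_i(s+1)\ge m_i(s)+\eta\rho\,\{g(m_i(s))-\tfrac12+\delta\}\qquad\text{for }(1-\delta)t\le s\le t .$$

At the start of this window the margin is at least $-o(t)$. While it is nonpositive, it gains at least $\eta\rho\delta$ per step, so it becomes positive before time $t$. The right side is nondecreasing in $m_i(s)$, because $\eta\rho\le4$, and it is positive at $m_i(s)=0$. So the margin remains positive, and $m_i(t)>0$.

In the second case, the same argument with the inequalities reversed gives $m_i(t)<0$. Each case contradicts the choice of the sequence. ∎

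### A.4 Memorization of all labels

*Proof of Theorem 2(b) and (c).* We use two Gaussian estimates. First, let $u$ be a fixed vector with $\|u\|=(r'+o(1))\log t$, and let $r',\beta>0$. Since $\kappa=\sigma r/(\rho\beta_*)$, for either value of $\omega_i$ we have

$$\mathbb P\big(-a_i^\top u>\beta\eta\rho t\mid\omega_i\big)=\exp\Big\{-(1+o(1))\Big(\frac{\beta r}{\beta_*r'}\Big)^2\mathcal I(t)\Big\}\qquad(t\to\infty). \tag{11}$$

The upper bound in (11) also holds for vectors of smaller norm, and the lower bound for vectors of larger norm. Second, for large $t$,

$$\mathbb P(i\text{ is not regular at time }t)\le2(t+1)e^{-ct^2/\log t}\le e^{-10\mathcal I(t)}. \tag{12}$$

Fix $\delta\in(0,1)$ and $0<\epsilon<\delta/4$. Take $\epsilon'>0$ sufficiently small in terms of $\epsilon$.

*Upper bounds.* Let $t\le\log^3n$ exceed a large constant. On $\mathcal E_n$, Proposition 4 and Lemma 10 give $\|\theta_t^{(i)}\|\le(r+\epsilon')\log t$. By Proposition 6, an unfitted example is either irregular or has $\beta_i(t)>\beta_*-\epsilon'$. The condition on $\|\theta_t^{(i)}\|$ does not involve $a_i$. Conditioning on the other examples and using (11) and (12), we get

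$$\mathbb P\big(\mathcal E_n\cap\{m_i(t)\le0\}\big)\le e^{-(1-\epsilon)\mathcal I(t)}. \tag{13}$$

By Markov's inequality, on $\mathcal E_n$ we have $U_{\mathcal G}(t)\le e^{-(1-2\epsilon)\mathcal I(t)}$ for all $t_n\le t\le\log^3n$, except with probability at most $C\sum_{t\ge t_n}e^{-\epsilon\mathcal I(t)}=o(1)$. This is the upper bound in (b).

For $t\ge(1+\delta)T_n$ and large $n$, we have $(1-\epsilon)\mathcal I(t)\ge(1+\delta)\log n$. A union bound in (13) shows that, except with probability $o(1)$, all labels are fitted on $\mathcal E_n$ throughout $(1+\delta)T_n\le t\le\log^3n$. For $t>\log^3n$, Lemma 3 and (E3) give $\max_ig_i(t)\le C(\log n)^{-1/4}<1/2$, so all labels remain fitted. This is the upper bound in (c).

*Lower bounds.* Let $t_n\le t\le(1-\delta)T_n$, and let $\mathcal J$ be a block. On $\mathcal E_n$, Lemma 10 and (E4) give

$$\|\theta_t^{(\mathcal J)}-\theta_t\|\le\frac{Ct}{\log n}=o(1),\qquad|a_i^\top(\theta_t^{(i)}-\theta_t^{(\mathcal J)})|\le\frac{Ct}{\sqrt{\log n}}\quad(i\in\mathcal J). \tag{14}$$

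In particular, $\|\theta_t^{(\mathcal J)}\|\ge(r-\epsilon')\log t$ on $\mathcal E_n$.

Condition only on the examples outside $\mathcal J$, and suppose that this norm bound holds. The events

$$\big\{i\in\mathcal G,\ -a_i^\top\theta_t^{(\mathcal J)}>(\beta_*+2\epsilon')\eta\rho t\big\},\qquad i\in\mathcal J,$$

are then independent. By (11), each has probability at least $e^{-(1+\epsilon)\mathcal I(t)}\ge n^{-1+\delta/2}$. By Chernoff's bound, at least $\frac12|\mathcal J|e^{-(1+\epsilon)\mathcal I(t)}$ of them occur, except with probability $\exp(-n^{\delta/4})$.

Take a union bound over blocks and times, and apply (14). On $\mathcal E_n$, except with probability $o(1)$, at each of these times at least $\frac n2e^{-(1+\epsilon)\mathcal I(t)}$ indices in $\mathcal G$ satisfy $\beta_i(t)\ge\beta_*+\epsilon'$. By (12) and Markov's inequality, with probability $1-o(1)$ at most $ne^{-5\mathcal I(t)}$ indices are irregular at each time $t\ge t_n$. Proposition 6 now gives

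$$U_{\mathcal G}(t)\ge\tfrac14e^{-(1+\epsilon)\mathcal I(t)} .$$

Since $\epsilon$ is arbitrarily small, this completes (b). Taking $t=\lfloor(1-\delta)T_n\rfloor$ completes (c). ∎

### A.5 Additional lemmas

By rotation, take $v$ to be the first coordinate vector. Then $A=[\boldsymbol\xi,\sigma Z']$, where $\boldsymbol\xi$ consists of independent copies of $\xi$, and $Z'\in\mathbb R^{n\times(p-1)}$ is an independent standard Gaussian matrix.

We use Gordon's comparison inequality and its convex counterpart [22, Theorem 3]. Let $\mathcal U\subset\mathbb R^n$ and $\mathcal U'\subset\mathbb R^{p-1}$ be compact, let $\psi$ be continuous, and put

$$\Phi=\min_{\alpha\in\mathcal U}\max_{u\in\mathcal U'}\{\alpha^\top Z'u+\psi(\alpha,u)\}.$$

The *auxiliary value* $\tilde\Phi$ is obtained by replacing $\alpha^\top Z'u$ with $\|u\|h^\top\alpha+\|\alpha\|h'^\top u$, where $h,h'$ are independent standard Gaussian vectors. Then $\mathbb P(\Phi<x)\le2\mathbb P(\tilde\Phi\le x)$ for every $x$. If the sets are convex and $\psi$ is convex-concave, then also $\mathbb P(\Phi>x)\le2\mathbb P(\tilde\Phi\ge x)$. The roles of $\alpha$ and $u$ may be exchanged. We apply these inequalities conditionally on $(\omega_j,\xi_j)_{j\le n}$. Note that $\|h'\|/\sqrt n\to\sqrt\gamma$ in probability.

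**Lemma 7.** *If $\gamma>\gamma_*$, there is $b>0$ such that, with probability $1-o(1)$, $\|A^\top\alpha\|/n\ge b\|\alpha\|_n$ for all $\alpha\ge0$. If $\gamma<\gamma_*$, there is $c>0$ such that, with probability $1-o(1)$, every $\theta$ has at least $cn$ nonpositive margins.*

*Proof.* If $\gamma>\gamma_*$, choose $x$ with $\mathbb E(x\xi+G)_-^2<\gamma$. By Cauchy–Schwarz,

$$\sqrt{\sigma^{-2}+x^2}\;\|A^\top\alpha\|/n\ge x\langle\boldsymbol\xi,\alpha\rangle+\max_{\|u\|=1}\alpha^\top Z'u/n .$$

Minimize the right side over $\alpha\ge0$ with $\|\alpha\|_n=1$. The auxiliary value is at least $\|h'\|/\sqrt n-\|(x\boldsymbol\xi+h)_-\|_n$, which has a positive limit. This proves the first claim.

If $\gamma<\gamma_*$, put $X_x=x\xi+\sigma\sqrt{1-x^2}\,G$ for $x\in[-1,1]$. Then $\|(X_x)_-\|_{L^2}>\sigma\sqrt{\gamma(1-x^2)}$ for every such $x$. By compactness, there are $K,c_1>0$ with

$$\|\min\{(X_x)_-,K\}\|_{L^2}\ge\sigma\sqrt{\gamma(1-x^2)}+c_1\qquad(-1\le x\le1).$$

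Write a unit vector as $\theta=(x,u)$ with $x=\pm\sqrt{1-\|u\|^2}$, and treat the two signs separately. Consider

$$\min_{\|u\|\le1}K\langle\mathbf 1,(A\theta)_-\rangle=\min_{\|u\|\le1}\max_{\alpha\in[0,K]^n}-\langle\alpha,A\theta\rangle .$$

In the auxiliary problem, change the signs of $h,h'$ and choose $\alpha=\min\{(x\boldsymbol\xi+\sigma\|u\|h)_-,K\}$. The objective is then at least $\|\alpha\|_n(\|\alpha\|_n-\sigma\|u\|\|h'\|/\sqrt n)$. By the law of large numbers, uniformly in $x$, this is at least $c_1^2-o_P(1)$. Hence, with probability $1-o(1)$, $\langle\mathbf 1,(A\theta)_-\rangle\ge c_1^2/(2K)$ for all unit $\theta$. Cauchy–Schwarz and $\|A\theta\|_n\le B$ finish the proof. The case $\theta=0$ is immediate. ∎

**Lemma 8.** *Let $\gamma>\gamma_*$. Then (1) is feasible, $\mu>0$, and $r_n\to r$ in probability. For every $\epsilon>0$ there is $\delta>0$ such that the following holds with probability $1-o(1)$. For every $\alpha\ge0$ with $\Psi(\alpha)\le-r^2/2+\delta$, the empirical law of $(\omega_j,\alpha_j)$ is within $W_2$-distance $\epsilon$ of the law of $(\omega,\mathsf a)$.*

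*Proof.* With $x$ as in the first part of Lemma 7, the point $(\sigma\tau x,\tau)$ is strictly feasible for large $\tau$. The origin is infeasible. Thus (1) is an equality at the minimizer, and it has a Lagrange multiplier $\lambda>0$ for the objective $(\mu^2+\tau^2)/2$. With $\mathsf a'=\lambda V/\|V\|_{L^2}$, stationarity reads

$$\mu=\mathbb E[\xi\mathsf a'],\qquad\tau=\sigma\big(\mathbb E[G\mathsf a']+\sqrt\gamma\,\|\mathsf a'\|_{L^2}\big). \tag{15}$$

Multiplying these equations by $\mu$ and $\tau$ and adding gives $r^2=\mathbb E[(1-V)\mathsf a']+\lambda\|V\|_{L^2}=\mathbb E\mathsf a'$. Hence $\mathsf a'=\mathsf a$.

If $\mu\le0$, then $\mathsf a$ is nondecreasing in $\xi$ for fixed $G$. This would imply $\mu=\mathbb E[\xi\mathsf a]\ge\mathbb E\xi\,\mathbb E\mathsf a>0$, a contradiction. So $\mu>0$.

By Lemma 7, with probability $1-o(1)$, every $\alpha\ge0$ with $\Psi(\alpha)\le0$ has $\|\alpha\|_n\le2/b^2$. We may therefore work on $\mathcal U=\{\alpha\ge0:\|\alpha\|_n\le K\}$, where $K>\max\{2/b^2,\|\mathsf a\|_{L^2}\}$. Express $\frac{\sigma^2}2\|Z'^\top\alpha/n\|^2$ as the maximum of $\sigma\alpha^\top Z'u/n-\|u\|^2/2$ over a ball of large constant radius. With probability $1-o(1)$, the ball constraint is inactive in both the original and the auxiliary problem. The auxiliary objective is

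$$\tilde\Psi(\alpha)=\tfrac12\langle\boldsymbol\xi,\alpha\rangle^2+\tfrac{\sigma^2}2\Big(\langle h,\alpha\rangle+\tfrac{\|h'\|}{\sqrt n}\|\alpha\|_n\Big)_+^2-\langle\mathbf 1,\alpha\rangle .$$

Let $\mathbf V=(\mathbf 1-\mu\boldsymbol\xi-\sigma\tau h)_+$ and $\mathbf a=r^2\mathbf V/\mathbb EV$. By (15), uniformly over bounded $y\ge0$,

$$\tilde\Psi(y\mathbf a)=r^2(y^2/2-y)+o_P(1). \tag{16}$$

Use the inequalities $z^2/2\ge\mu z-\mu^2/2$ and $z_+^2/2\ge\tau z-\tau^2/2$, together with equality in (1). Uniformly on $\mathcal U$, they give

$$\tilde\Psi(\alpha)\ge-r^2/2+\|\mathbf V\|_n\|\alpha\|_n-\langle\mathbf V,\alpha\rangle-o_P(1). \tag{17}$$

By (16) and (17), $\min_{\mathcal U}\tilde\Psi\to-r^2/2$. The two comparison inequalities and (3) then give $r_n\to r$.

Finally, suppose that $\alpha\in\mathcal U$ and $\tilde\Psi(\alpha)\le-r^2/2+2\delta$. With probability $1-o(1)$, (17) implies $\|\alpha-y\mathbf a\|_n\le C\sqrt\delta$ for $y=\|\alpha\|_n/\|\mathbf a\|_n$. Since $\tilde\Psi$ is $C$-Lipschitz on $\mathcal U$, (16) then gives $\|\alpha-\mathbf a\|_n\le C\delta^{1/4}$. The empirical law of $(\omega_j,\mathbf a_j)$ converges in $W_2$ to that of $(\omega,\mathsf a)$.

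Now consider the compact set of $\alpha\in\mathcal U$ whose joint empirical law is at distance at least $\epsilon$ from this limit. For small $\delta$, the minimum of $\tilde\Psi$ on this set exceeds $-r^2/2+2\delta$ with probability $1-o(1)$. The first comparison inequality transfers this bound to $\Psi$. ∎

**Lemma 9.** *If $\gamma>\gamma_*$, then $\nu$ has finite second moment, and the spectral distribution of $H(\alpha^*)$ converges to $\nu$ in $W_1$, in probability.*

*Proof.* The weights $\alpha^*$ depend on $Z$, so we make the concentration argument of [23] uniform over the weights. Let $f$ be continuously differentiable with compact support, and put

$$N(\alpha)=p^{-1}\operatorname{tr}f\big(\sigma^2Z^\top\mathrm{diag}(\alpha)Z/n\big).$$

The function $x\mapsto f(x^2)$ is Lipschitz, and the vector of singular values is $1$-Lipschitz in the Frobenius norm. For $\alpha\in[0,\log n]^n$, it follows that $N(\alpha)$ is a $C\sqrt{\log n}/n$-Lipschitz function of $Z$. Gaussian concentration gives

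$$\mathbb P\big(|N(\alpha)-\mathbb EN(\alpha)|>\epsilon\big)\le2e^{-c\epsilon^2n^2/\log n}.$$

The grid of mesh $1/n$ in $[0,\log n]^n$ has $e^{O(n\log n)}$ points. So $N-\mathbb EN\to0$ in probability, uniformly on the grid.

Let $\hat\alpha$ be a grid point nearest to $\alpha^*$. By Lemma 8, $\|\hat\alpha-\alpha^*\|_n\to0$ and the empirical law of $\hat\alpha$ converges to that of $\mathsf a$, in probability. The Marchenko–Pastur theorem gives $\mathbb EN(\alpha)\to\int f\,d\nu$ along every deterministic sequence with this limiting law. Hence $N(\hat\alpha)\to\int f\,d\nu$ in probability.

Replacing $\sigma Z$ by $A$ changes the matrix by a perturbation of rank at most two. Replacing $\hat\alpha$ by $\alpha^*$ changes it by $o_P(1)$ in $|\cdot|$. Neither affects the weak limit. Finally, $|H(\alpha^*)|\le C$ with probability $1-o(1)$. This bounds the second moments and upgrades weak convergence to convergence in $W_1$. ∎

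**Lemma 10.** *Assume (E1). For every $\mathcal J\subset[n]$, including the empty set, and every $t\ge2$,*

$$\|\theta_t^{(\mathcal J)}\|\le C\log t,\qquad L_t^{(\mathcal J)}\le\frac{C\log^2t}t,\qquad\|w_t^{(\mathcal J)}\|+\|\mathbf g_t^{(\mathcal J)}\|_n\le\frac{C\log t}t .$$

*If $\mathcal J'\subset\mathcal J$, then $\|\theta_t^{(\mathcal J)}-\theta_t^{(\mathcal J')}\|\le\eta Bt\sqrt{|\mathcal J|/n}$ for all $t\ge0$.*

*Proof.* We omit the superscript. Each loss is convex and $1/\eta$-smooth. Hence $\|w_s\|$ is nonincreasing, $L_{s+1}\le L_s-\frac\eta2\|w_s\|^2$, and for every $u$,

$$2\eta(L_{s+1}-\mathcal L(u))\le\|\theta_s-u\|^2-\|\theta_{s+1}-u\|^2 .$$

Summing over $s<t$ gives

$$2\eta tL_t+\|\theta_t-u\|^2\le2\eta t\mathcal L(u)+\|\theta_0-u\|^2 .$$

Take $u=\theta^*\log t$. By (3), $\mathcal L(u)\le1/t$. By (E1) and (3), $r_n\ge b\|\alpha^*\|_n\ge br_n^2$, so $r_n\le1/b$. The first two bounds follow.

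Summing the descent inequality over $\lceil t/2\rceil\le s\le t$ gives $\|w_t\|^2\le CL_{\lceil t/2\rceil}/t$. By (E1), $\|\mathbf g_t\|_n\le\|w_t\|/b$. This proves the third bound.

For the last claim, a gradient step for $\mathcal L^{(\mathcal J)}$ is a nonexpansive map. The examples in $\mathcal J\setminus\mathcal J'$ add to each step a vector of norm at most $\eta\|A\|\sqrt{|\mathcal J|}/n$. Summing over the $t$ steps completes the proof. ∎
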